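\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\QESA}{\textsf{Q-EarlySettled-Advantage}\xspace}
\newcommand{\UCB}{\mathsf{UCB}}
\newcommand{\LCB}{\mathsf{LCB}}
\newcommand{\rR}{\mathsf{R}}
\newcommand{\re}{\mathsf{ref}}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\cb}{c_{\mathrm{b}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Regret Optimality for\\ Q-Learning with an Early-Settled Reference}
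\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an episodic Markov decision process with $S$ states, $A$ actions and horizon $H$, the best regret achievable from $T$ samples is about $\sqrt{H^2SAT}$. Li, Shi, Chen and Chi showed that their model-free algorithm \QESA reaches this rate with $O(SAH)$ memory after only $SA\,\mathrm{poly}(H)$ samples. Their bound is $O(\sqrt{H^2SAT\iota^4}+H^6SA\iota^3)$, where $\iota=\log(SAT/\delta)$ and $\delta$ is the failure probability, and its proof is long.

We give a short, self-contained proof for the same algorithm, which yields the stronger bound $O(\sqrt{H^2SAT\iota}+H^6SA\iota^2)$. It consists of one elementary concentration inequality and two linear recursions over the horizon. It needs no covering argument, no surrogate reference function, no counting lemma and no preliminary regret bound.
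\end{abstract}

\tableofcontents

\section{Introduction}

An agent in online reinforcement learning (RL) is limited both by the number of samples it can collect and by what it can store. Model-free algorithms save memory by keeping value estimates in place of a transition model. The price is that old samples cannot be reprocessed when the estimates improve. Proving that such an algorithm still uses its samples optimally has required some of the longest arguments in tabular RL.

\subsection{Why is regret-optimal model-free RL hard to analyze?}

Consider a non-stationary episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. Let $T$ be the number of samples, let $\delta$ be the failure probability, and put $\iota\coloneqq\log(SAT/\delta)$.

\paragraph{Lower bound and model-based RL.}
For $T\ge H^2SA$, the worst-case regret of any algorithm is at least of order $\sqrt{H^2SAT}$ \citep{jin2018,domingues2021}. For large $T$, model-based methods match this rate up to logarithms \citep{azar2017}, and in expectation up to a constant \citep{zamir2026}. They store up to $S^2AH$ numbers, as does the momentum method of \citet{menard2021}.

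\paragraph{Model-free RL.}
With $O(SAH)$ memory, optimistic Q-learning comes within a factor $\widetilde O(\sqrt H)$ of the lower bound \citep{jin2018}. \citet{zhang2020} removed the factor $\sqrt H$, for $T\ge S^6A^4H^{28}$, by splitting the value estimate into a reference and an advantage. \citet{li2021} lowered this burn-in cost to $\widetilde O(SAH^{10})$. Their algorithm, \QESA, freezes the reference at a state once the upper and lower confidence bounds there are within $1$ of each other.

\paragraph{Existing proofs.}
We know of two proofs of such a guarantee. Both sum the estimation errors over episodes and exchange the order of summation. This leaves noise terms that involve the \emph{final} visit counts and the \emph{final} reference, and which are therefore not martingales.
\begin{itemize}
\item \emph{Uniform concentration.} \citet{li2021} take a union bound over all tables of final counts and over a net of final references. They also compare two empirical variances with their population versions, and import a counting lemma of \citet{yang2021} as well as a variance lemma and a regret bound of \citet{jin2018}.
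\item \emph{Surrogate references.} \citet{zhang2025} analyze a round-based variant that also has low switching cost. They replace the net by the surrogate reference functions of \citet{zheng2025}, and treat the non-adapted weights by a round-wise approximation.
\end{itemize}
Table~\ref{tab:prior} lists the resulting bounds.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c}
\toprule
Algorithm & Regret & Treatment of non-adapted noise\\
\midrule
\QESA & $\sqrt{H^2SAT\iota^4}+H^6SA\iota^3$ & net of references,\\
\citep{li2021} & & union bound over count tables\\
\midrule
\textsf{Q-EarlySettled-LowCost} & $\sqrt{H^2SAT\iota^2}+H^6SA\iota^2$ & surrogate references,\\
\citep{zhang2025} & & round-wise approximation\\
\midrule
\QESA & $\sqrt{H^2SAT\iota}+H^6SA\iota^2$ & no such noise arises\\
\textbf{(this analysis)} & & \\
\bottomrule
\end{tabular}
\caption{Regret bounds, up to constants, with $O(SAH)$ memory and burn-in cost linear in $SA$.}
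\label{tab:prior}
\end{table}

\subsection{An overview of our contributions}

We reprove the main theorem of \citet{li2021} without changing their algorithm.

\begin{theorem}[informal]
With probability at least $1-\delta$, the regret of \QESA is $O(\sqrt{H^2SAT\iota}+H^6SA\iota^2)$.
\end{theorem}

Four observations make the proof short.
\begin{itemize}
\item \emph{Remove the noise before summing.} Optimism already requires the noise to be smaller than the bonus. Using this fact a second time leaves only bonuses and the drift of the reference. The drift is bounded by the confidence width at unsettled states, which is known at the start of each episode. The final reference never appears.
\item \emph{Concentrate with the empirical variance.} One exponential supermartingale gives deviation bounds in terms of the variances that the algorithm computes. It also supplies every other deviation bound we need.
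\item \emph{Sum the unsettled widths directly.} After a small threshold is subtracted, the widths satisfy a deterministic linear recursion.
\item \emph{Bound the variance of $V^\star$ under any policy.} A telescoping sum does this, so no comparison with the values of the executed policies is needed.
\end{itemize}

\subsection{Related works}

Each of these tools has precedents. Our contribution is to arrange them so that the other steps of the earlier proofs become unnecessary.

\paragraph{Regret analysis of Q-learning.}
The learning rate, the recursion over the horizon with factor $1+1/H$, and the two-sided use of the bonus come from \citet{jin2018}. Our expansion \eqref{eq:exp-R} is the one that \citet{li2021} use to prove optimism. They also bound the drift at visited states by the unsettled width. \citet{zhang2020} dominate the drift by $H$ times the indicator of unsettled states, and our Lemma~\ref{lem:reference} is a weighted form of that device. \citet{zheng2025} apply concentration at each visit count in their gap-dependent analysis, with surrogate references.

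\paragraph{Empirical Bernstein inequalities.}
Lemma~\ref{lem:bernstein} rests on the inequality $e^{z-z^2}\le 1+z$ used by \citet{cesa2007}. Martingale bounds of this type appear in \citet{fan2015}, \citet{wintenberger2017} and \citet{howard2021}.

\paragraph{Clipping and total variance.}
Discarding bonuses below a threshold is the clipping idea of \citet{simchowitz2019}. \citet{xu2021} applied it to the confidence widths of a model-free algorithm. Total-variance arguments for regret go back to \citet{azar2017}, and bounds for $V^\star$ along the trajectories of an arbitrary policy appear in \citet{zhou2023}.

\section{Problem formulation}

\paragraph{Finite-horizon MDPs.}
The state and action spaces $\cS$ and $\cA$ have sizes $S$ and $A$. Playing $a$ in state $s$ at step $h\in[H]\coloneqq\{1,\dots,H\}$ earns a deterministic reward $r_h(s,a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,a)$. For a triple $x=(h,s,a)$ and $f:\cS\to\mathbb R$, write $P_xf\coloneqq\sum_{s'}P_h(s'\mid s,a)f(s')$.

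\paragraph{Value functions and Bellman equations.}
The values of a deterministic policy $\pi$ and the optimal values are determined by $V^\pi_{H+1}=V^\star_{H+1}=0$ and
\begin{align*}
Q_h^\pi(s,a)&=r_h(s,a)+P_{(h,s,a)}V_{h+1}^\pi, & V_h^\pi(s)&=Q_h^\pi(s,\pi_h(s)),\\
Q_h^\star(s,a)&=r_h(s,a)+P_{(h,s,a)}V_{h+1}^\star, & V_h^\star(s)&=\max_aQ_h^\star(s,a).
\end{align*}
In particular, $0\le V_h^\pi\le V_h^\star\le H-h+1$.

\paragraph{Online episodic RL and regret.}
There are $K$ episodes, so $T=KH$. In episode $k$ the agent chooses a policy $\pi^k$ from past data and receives an initial state $s_1^k$, which an adversary may choose based on the past. It then generates the trajectory $s_1^k,a_1^k,\dots,s_{H+1}^k$. Its regret is
\[
\Reg(T)\coloneqq\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).
\]

\paragraph{Notation.}
Let $x_h^k\coloneqq(h,s_h^k,a_h^k)$ and $t_+\coloneqq\max\{t,0\}$. Operations and inequalities on functions are pointwise. We write $f\lesssim g$ if $f\le Cg$, where $C$ depends only on the constant $\cb$ in the algorithm.

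\section{Algorithm and theoretical guarantees}

\subsection{Review: the algorithm of Li, Shi, Chen and Chi}

Algorithm~\ref{alg:main} is \QESA with its subroutines written inline.\footnote{The pseudocode of \citet{li2021} omits the step index of the flag $u^{\re}$. Their analysis uses one flag for each pair $(h,s)$, and we display the index.} It acts greedily with respect to the running minimum of two optimistic estimates, $Q^\UCB$ and $Q^\rR$. The second averages the reference $V^\rR$ over all samples and the advantage $V-V^\rR$ mostly over recent ones. The pessimistic estimate $Q^\LCB$ only determines when the reference is frozen.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Parameters:} $\cb>0$, $\iota=\log(SAT/\delta)$, and $\eta_n=\frac{H+1}{H+n}$.\;
\textbf{Initialize} $Q_h,Q_h^\UCB,Q_h^\rR,V_h,V_h^\rR\gets H$ and $u_h^{\re}\gets\mathsf{True}$ for $h\in[H]$. Set all other tables, including $V_{H+1},V_{H+1}^\rR,V_{H+1}^\LCB$, to $0$.\;
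\For{$k=1,\dots,K$ and, within episode $k$, $h=1,\dots,H$}{
In state $s=s_h^k$, play $a=\pi_h^k(s)=\arg\max_{a'}Q_h(s,a')$ and observe $s'=s_{h+1}^k$.\;
\tcp{tables without arguments are evaluated at $(s,a)$}
$N_h\gets N_h+1$,\quad $n\gets N_h$,\quad $\rho\gets V_{h+1}^\rR(s')$,\quad $\alpha\gets V_{h+1}(s')-\rho$.\;
$Q_h^\UCB\gets(1-\eta_n)Q_h^\UCB+\eta_n\big(r_h+V_{h+1}(s')+\cb\sqrt{H^3\iota/n}\big)$.\;
$Q_h^\LCB\gets(1-\eta_n)Q_h^\LCB+\eta_n\big(r_h+V_{h+1}^\LCB(s')-\cb\sqrt{H^3\iota/n}\big)$.\;
$(\mu_h^\re,\sigma_h^\re)\gets(1-\frac1n)(\mu_h^\re,\sigma_h^\re)+\frac1n(\rho,\rho^2)$.\;
$(\mu_h^\adv,\sigma_h^\adv)\gets(1-\eta_n)(\mu_h^\adv,\sigma_h^\adv)+\eta_n(\alpha,\alpha^2)$.\;
$B'\gets\cb\sqrt{\iota/n}\,\Big(\sqrt{\sigma_h^\re-(\mu_h^\re)^2}+\sqrt H\sqrt{\sigma_h^\adv-(\mu_h^\adv)^2}\Big)$.\;
$b\gets B'+\frac{1-\eta_n}{\eta_n}(B'-B_h)+\cb H^2\iota/n^{3/4}$,\quad then $B_h\gets B'$.\;
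$Q_h^\rR\gets(1-\eta_n)Q_h^\rR+\eta_n\big(r_h+\alpha+\mu_h^\re+b\big)$.\;
$Q_h\gets\min\{Q_h,Q_h^\UCB,Q_h^\rR\}$,\quad $V_h(s)\gets\max_{a'}Q_h(s,a')$.\;
$V_h^\LCB(s)\gets\max\{V_h^\LCB(s),\max_{a'}Q_h^\LCB(s,a')\}$.\;
\uIf{$V_h(s)-V_h^\LCB(s)>1$}{$V_h^\rR(s)\gets V_h(s)$.\;}
\ElseIf{$u_h^{\re}(s)=\mathsf{True}$}{$V_h^\rR(s)\gets V_h(s)$,\quad $u_h^{\re}(s)\gets\mathsf{False}$.\;}
}
\caption{\QESA \citep{li2021}}
\label{alg:main}
\end{algorithm}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Fix a constant $\cb\ge200$. There is a constant $C_0$, depending only on $\cb$, such that for every MDP, every $K$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\le C_0\left(\sqrt{H^2SAT\log\frac{SAT}{\delta}}+H^6SA\log^2\frac{SAT}{\delta}\right).
\]
\end{theorem}

The regret is zero if $A=1$, so we assume $A\ge2$ from now on. Then $\iota\ge\log2$ and $1+\log K\lesssim\iota$.
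\begin{itemize}
\item \emph{Relation to the original theorem.} Theorem~2 of \citet{li2021} is the same statement with $\log^4$ and $\log^3$ in place of $\log$ and $\log^2$. It follows from Theorem~\ref{thm:main} because $\iota\ge\log 2$.
\item \emph{Burn-in cost and memory.} The first term dominates once $T\ge SAH^{10}\iota^3$. The algorithm stores $O(SAH)$ numbers.
\end{itemize}

\section{Analysis}

This section proves Theorem~\ref{thm:main} from six lemmas, all of which are proved in the appendices.

\subsection{Preliminaries: learning rates and concentration}

For $1\le i\le n$, define
\[
\eta_i^n\coloneqq\eta_i\prod_{j=i+1}^n(1-\eta_j)\qquad\text{and}\qquad u_i^n\coloneqq\sum_{j=i}^n\frac{\eta_j^n}{j}.
\]
Since $\eta_1=1$, the recursion $z_n=(1-\eta_n)z_{n-1}+\eta_nt_n$ has the solution $z_n=\sum_{i=1}^n\eta_i^nt_i$ for $n\ge1$, whatever $z_0$ is. In particular, $\sum_{i=1}^n\eta_i^n=1$.

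\begin{lemma}\label{lem:rates}
For $1\le i\le n$ and $0\le p\le1$,
\[
\eta_i^n\le\frac{2H}{n},\qquad u_i^n\le\frac2n,\qquad
\frac1{n^p}\le\sum_{j=1}^n\frac{\eta_j^n}{j^p}\le\frac2{n^p}.
\]
Moreover, for all $t_1,\dots,t_N\ge0$,
\begin{equation}\label{eq:sum}
\sum_{n=1}^N\sum_{i=1}^n\eta_i^nt_i\le\Big(1+\frac1H\Big)\sum_{i=1}^Nt_i.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:bernstein}
Let $X_1,\dots,X_n\in[-M,M]$ be adapted to a filtration $(\cF_i)$, and put $m_i=\E[X_i\mid\cF_{i-1}]$. Fix weights $w_i\in[0,w]$ and $L\ge1$. With probability at least $1-18n^2e^{-L}$,
\begin{equation}\label{eq:bernstein}
\Big|\sum_{i=1}^nw_i(X_i-m_i)\Big|\le2\sqrt{L\sum_{i=1}^nw_i^2(X_i-c)^2}+5wML
\qquad\text{for all }c\in[-M,M].
\end{equation}
If $w_i=w=1$ and $X_i\ge0$ for all $i$, then \eqref{eq:bernstein} implies
\begin{equation}\label{eq:mult}
\Big|\sum_{i=1}^nX_i-\sum_{i=1}^nm_i\Big|\le\epsilon\sum_{i=1}^nX_i+\frac{6ML}{\epsilon}
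\qquad\text{for all }\epsilon\in(0,1].
\end{equation}
\end{lemma}

See Appendices~\ref{app:rates} and~\ref{app:bernstein} for the proofs.

\subsection{Additional notation and the good event}\label{sec:event}

A superscript $k$ marks the value of a table at the start of episode $k$. Step $h$ of episode $k$ reads the tables of step $h+1$ before they are updated, so it uses $V_{h+1}^k$, $V_{h+1}^{\rR,k}$ and $V_{h+1}^{\LCB,k}$. Define the \emph{width} and the \emph{unsettled width} by
\[
W_h^k\coloneqq V_h^k-V_h^{\LCB,k},\qquad U_h^k\coloneqq W_h^k\,\mathbf 1\{W_h^k>1\}.
\]
The update rules show that $V_h^k$, $V_h^{\rR,k}$ and $W_h^k$ are non-increasing in $k$, and that
\begin{equation}\label{eq:basic}
V_h^k\le V_h^{\rR,k}\le H,\qquad W_h^k\le H,\qquad Q_h^k\le\min\{H,Q_h^{\UCB,k},Q_h^{\rR,k}\}.
\end{equation}

\paragraph{Notation for a fixed triple.}
Let $x=(h,s,a)$ be visited in episodes $k^1<\dots<k^{N_x}$, and let $y_i\coloneqq s_{h+1}^{k^i}$ be the next states. When $x$ is fixed, we abbreviate $P=P_x$, $Q^\star=Q_h^\star(s,a)$, $V^\star=V_{h+1}^\star$ and
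\[
(V_i,\ V_i^\LCB,\ R_i,\ U_i)\coloneqq\big(V_{h+1}^{k^i},\ V_{h+1}^{\LCB,k^i},\ V_{h+1}^{\rR,k^i},\ U_{h+1}^{k^i}\big).
\]
The symbols $Q_n^\UCB,Q_n^\LCB,Q_n^\rR,B_n,\mu_n^\re,\mu_n^\adv$ denote the entries at $x$ just after its $n$-th visit. Thus $B_n=\cb\sqrt{\iota/n}\,\big(\sqrt{v_n^\re}+\sqrt{Hv_n^\adv}\big)$, with the empirical variances
\[
v_n^\re\coloneqq\frac1n\sum_{i=1}^n\big(R_i(y_i)-\mu_n^\re\big)^2,\qquad
v_n^\adv\coloneqq\sum_{i=1}^n\eta_i^n\big((V_i-R_i)(y_i)-\mu_n^\adv\big)^2.
\]
Finally, let $\Var_x\coloneqq P(V^\star-PV^\star)^2$.

\paragraph{The good event.}
Set $L\coloneqq10\iota$. Let $\cE$ be the event that \eqref{eq:bernstein} holds for all of the following sequences, each variable being truncated to the stated range.
\begin{center}
\begin{tabular}{cllll}
\toprule
& variables & weights & range & one sequence for each\\
\midrule
(a) & $V^\star(y_i)$, $i\le n$ & $\eta_i^n$ & $[0,H]$ & $x$ and $n\in[K]$\\
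(b) & $(V_i-R_i)(y_i)$, $i\le n$ & $\eta_i^n$ & $[-H,0]$ & $x$ and $n\in[K]$\\
(c) & $R_i(y_i)$, $i\le n$ & $u_i^n$ & $[0,H]$ & $x$ and $n\in[K]$\\
(d) & $(V^\star(y_i)-PV^\star)^2$, $i\le n$ & $1$ & $[0,H^2]$ & $x$ and $n\in[K]$\\
(e) & $U_{h+1}^k(s_{h+1}^k)$, $k\le K$ & $1$ & $[0,H]$ & $h\in[H]$\\
(f) & $(V_{h+1}^k-V_{h+1}^{\pi^k})(s_{h+1}^k)$, $k\le K$ & $1$ & $[0,H]$ & $h\in[H]$\\
(g) & $\sum_{h=1}^H\Var_{x_h^k}$, $k\le K$ & $1$ & $[0,H^3]$ & (a single sequence)\\
\bottomrule
\end{tabular}
\end{center}
In (a)--(d), variables with $i>N_x$ are set to zero. In (a)--(f), each variable is a function of a next state, and the function is known before that state is drawn. We condition on the history up to that moment, which is a stopping time. The conditional mean is then $P_x$, respectively $P_{x_h^k}$, applied to the function. In (g), we condition on the history up to $s_1^k$.

There are at most $7SAT$ sequences and $SAT\ge2$, so
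\[
\mathbb P(\cE^c)\le126\,(SAT)^3\big(\delta/(SAT)\big)^{10}\le\delta.
\]
The truncation only serves to make the variables bounded on every sample path. By \eqref{eq:basic}, it has no effect in an episode $k$ for which $V_h^k\ge V_h^\star$ for all $h$.

\subsection{Key properties of the Q-estimates and the reference}\label{sec:key}

The three lemmas of this subsection are proved in Appendix~\ref{app:key}.

\paragraph{Properties of the Q-estimates: optimism and pessimism.}
Fix $x=(h,s,a)$ and $1\le n\le N_x$. The definition of $b$ in Algorithm~\ref{alg:main} gives
\[
Q_n^\rR-B_n=(1-\eta_n)(Q_{n-1}^\rR-B_{n-1})+\eta_n\Big(r_h(s,a)+(V_n-R_n)(y_n)+\frac1n\sum_{i=1}^nR_i(y_i)+\frac{\cb H^2\iota}{n^{3/4}}\Big).
\]
Unroll this recursion and those for $Q_n^\UCB$ and $Q_n^\LCB$, and subtract $Q^\star=r_h(s,a)+PV^\star$. With $\sum_i$ running over $1\le i\le n$, we obtain
\begin{subequations}\label{eq:exp}
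\begin{align}
Q_n^\UCB-Q^\star&=\sum_i\eta_i^n(V_i-V^\star)(y_i)+\xi_n+\gamma_n,\label{eq:exp-U}\\
Q_n^\LCB-Q^\star&=\sum_i\eta_i^n(V_i^\LCB-V^\star)(y_i)+\xi_n-\gamma_n,\label{eq:exp-L}\\
Q_n^\rR-Q^\star&=\sum_i\eta_i^nP(V_i-V^\star)+\zeta_n+\beta_n+d_n.\label{eq:exp-R}
\end{align}
\end{subequations}
The noise terms are
\begin{align*}
\xi_n&\coloneqq\sum_i\eta_i^n\big[V^\star(y_i)-PV^\star\big],\\
\zeta_n&\coloneqq\sum_i\eta_i^n\big[(V_i-R_i)(y_i)-P(V_i-R_i)\big]+\sum_iu_i^n\big[R_i(y_i)-PR_i\big].
\end{align*}
The accumulated bonuses and the drift of the reference are
\[
\gamma_n\coloneqq\cb\sum_i\eta_i^n\sqrt{\frac{H^3\iota}{i}},\qquad
\beta_n\coloneqq B_n+\cb\sum_i\eta_i^n\frac{H^2\iota}{i^{3/4}},\qquad
d_n\coloneqq\sum_{j=1}^n\frac{\eta_j^n}{j}\sum_{i=1}^jP(R_i-R_j).
\]
Since the reference is non-increasing, $d_n\ge0$.

\begin{lemma}\label{lem:optimism}
On $\cE$, we have $V_h^{\LCB,k}\le V_h^\star\le V_h^k$ for all $h$ and $k$, and $|\zeta_n|\le\beta_n$ for all $x$ and $1\le n\le N_x$.
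\end{lemma}

In particular, no truncation takes place on $\cE$.

\paragraph{Properties of the reference.}
The unsettled width controls both the error of the reference and all of its future movement. This holds at every state, whether or not it is being visited.

\begin{lemma}\label{lem:reference}
On $\cE$, for all $2\le h\le H+1$ and $k\le k'$,
\[
0\le V_h^{\rR,k}-V_h^k\le1,\qquad
0\le V_h^{\rR,k}-V_h^\star\le\max\{1,U_h^k\},\qquad
V_h^{\rR,k}-V_h^{\rR,k'}\le U_h^k.
\]
\end{lemma}

\begin{lemma}\label{lem:width}
On every sample path, $\sum_{h=1}^H\sum_{k=1}^KU_h^k(s_h^k)\lesssim H^6SA\iota$.
\end{lemma}

\subsection{Main steps of the proof}

We work on $\cE$ throughout.

\paragraph{Step 1: decomposing the regret.}
Let $D_h\coloneqq\sum_k(V_h^k-V_h^{\pi^k})(s_h^k)$. Then $D_{H+1}=0$, and $\Reg(T)\le D_1$ by Lemma~\ref{lem:optimism}. Since $\pi^k$ is greedy, the Bellman equations give
\begin{equation}\label{eq:decomp}
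D_h=\sum_k(Q_h^k-Q_h^\star)(s_h^k,a_h^k)+\sum_kP_{x_h^k}\big(V_{h+1}^\star-V_{h+1}^{\pi^k}\big).
\end{equation}

\paragraph{Step 2: recursion over the horizon.}
Consider the first sum in \eqref{eq:decomp}. The first visit to a triple $x$ contributes at most $H$. For $n\ge1$, by \eqref{eq:basic}, \eqref{eq:exp-R} and $|\zeta_n|\le\beta_n$, visit number $n+1$ contributes at most
\[
Q_n^\rR-Q^\star\le\sum_{i=1}^n\eta_i^nP(V_i-V^\star)+2\beta_n+d_n.
\]
Let $\Err_h$ be the sum of $2\beta_n+d_n$ over all triples $x$ at step $h$ and all $1\le n\le N_x$. Apply \eqref{eq:sum} to each triple with $t_i=P(V_i-V^\star)\ge0$, and add the second sum in \eqref{eq:decomp}, which is nonnegative. This gives
\begin{align*}
D_h&\le HSA+\Err_h+\Big(1+\frac1H\Big)\sum_kP_{x_h^k}\big(V_{h+1}^k-V_{h+1}^{\pi^k}\big)\\
&\le HSA+\Err_h+\Big(1+\frac1H\Big)^2D_{h+1}+12H^2L,
\end{align*}
where the second line is \eqref{eq:mult} for sequence (f) with $\epsilon=1/H$. As $(1+1/H)^{2H}\le e^2$, it follows that
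\begin{equation}\label{eq:regret}
\Reg(T)\le e^2\Big(H^2SA+12H^3L+\sum_{h=1}^H\Err_h\Big).
\end{equation}

\paragraph{Step 3: summing the bonuses and the drift.}
No noise term is left in \eqref{eq:regret}. Appendix~\ref{app:errors} derives the following bound from Lemmas~\ref{lem:reference} and~\ref{lem:width}.

\begin{lemma}\label{lem:errors}
On $\cE$, we have $\sum_{h=1}^H\Err_h\lesssim\sqrt{H^2SAT\iota}+H^6SA\iota^2$.
\end{lemma}

\paragraph{Step 4: conclusion.}
By \eqref{eq:regret} and Lemma~\ref{lem:errors}, $\Reg(T)\lesssim\sqrt{H^2SAT\iota}+H^6SA\iota^2$ on $\cE$. Since $\mathbb P(\cE)\ge1-\delta$, Theorem~\ref{thm:main} follows.\qed

\section{Discussion}

The estimate that makes \QESA optimistic also removes the noise from its regret analysis. What remains is a sum of bonuses and confidence widths. We end with two remarks.
\begin{itemize}
\item \emph{The bonus.} The proof uses only that $\beta_n-B_n$ lies between $\cb H^2\iota/n$ and $2\cb H^2\iota/n^{3/4}$. Theorem~\ref{thm:main} therefore still holds if $n^{3/4}$ is replaced by $n$ in Algorithm~\ref{alg:main}. \citet{zhang2025} use this smaller bonus in their variant.
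\item \emph{The horizon.} We do not improve the factor $H^{10}$ in the burn-in cost. It comes from Lemma~\ref{lem:width}, that is, from the Hoeffding-type intervals that decide when the reference settles. Narrower intervals are a natural place to look for an improvement.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:rates}}\label{app:rates}

These facts are standard \citep{jin2018,li2021}, and we prove them for completeness. The averages $z_n=\sum_i\eta_i^nt_i$ satisfy
\[
(H+n)z_n=(n-1)z_{n-1}+(H+1)t_n.
\]
Summing over $n\le N$ gives $Nz_N+H\sum_{n\le N}z_n=(H+1)\sum_{n\le N}t_n$. This proves \eqref{eq:sum}. Taking $t$ to be the indicator of $i$ also gives $N\eta_i^N\le H+1\le2H$.

For $t_i=1/i$, the recursion reads $(H+n)\,nz_n=n\,(n-1)z_{n-1}+H+1$, so $nz_n\le2$ by induction. Hence $u_i^n\le\sum_j\eta_j^n/j\le2/n$, and Jensen's inequality gives $\sum_j\eta_j^nj^{-p}\le(2/n)^p\le2n^{-p}$. The lower bound holds because $j\le n$.\qed

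\section{Proof of Lemma~\ref{lem:bernstein}}\label{app:bernstein}

By scaling, assume $M=w=1$. Put $Y=\sum_iw_i(X_i-m_i)$ and $\Sigma(c)=\big(\sum_iw_i^2(X_i-c)^2\big)^{1/2}\le2n$.

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$, because $\log(1+z)-z+z^2$ vanishes at $0$ and has derivative $z(1+2z)/(1+z)$. Fix $c\in[-1,1]$ and $|\lambda|\le1/4$, and let $z_i=\lambda w_i(X_i-c)$. Then
\[
\E\big[e^{z_i-z_i^2}\mid\cF_{i-1}\big]\le1+\lambda w_i(m_i-c)\le e^{\lambda w_i(m_i-c)},
\qquad\text{so}\qquad \E\,e^{\lambda Y-\lambda^2\Sigma(c)^2}\le1.
\]
Apply Markov's inequality for each $\lambda=\pm1/j$ with $j\in\{4,\dots,2n+4\}$ and each $c\in[-1,1]$ that is a multiple of $1/n$. There are $2(2n+1)^2\le18n^2$ such pairs. With probability at least $1-18n^2e^{-L}$, we therefore have $|Y|\le\Sigma(c)^2/j+jL$ for all these $j$ and $c$. The choice $j=4+\lfloor\Sigma(c)/\sqrt L\rfloor$ gives
\[
|Y|\le2\sqrt L\,\Sigma(c)+4L.
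\]
Rounding an arbitrary $c\in[-1,1]$ to the grid changes $\Sigma(c)$ by at most $\sqrt n/(2n)\le1/2$. This costs at most $\sqrt L\le L$ and proves \eqref{eq:bernstein}.

For \eqref{eq:mult}, take $c=0$ and use $X_i^2\le MX_i$ and $2\sqrt{ML\sum_iX_i}\le\epsilon\sum_iX_i+ML/\epsilon$.\qed

\section{Proofs of the lemmas in Section~\ref{sec:key}}\label{app:key}

\subsection{Proof of Lemma~\ref{lem:optimism}}

We show by induction on $k$ that $Q_h^{\LCB,k}\le Q_h^\star\le Q_h^k$ and $V_h^{\LCB,k}\le V_h^\star\le V_h^k$ for all $h$. This holds for $k=1$. Suppose it holds up to $k$, and let episode $k$ contain the $n$-th visit to a triple $x$. None of the variables from the first $n$ visits is truncated.

Apply \eqref{eq:bernstein} to sequence (a) with $c=0$, using $\eta_i^n\le2H/n$. Since also $|\xi_n|\le H$, and $\min\{H,t\}\le\sqrt{Ht}$ for $t\ge0$,
\[
|\xi_n|\le2\sqrt{\frac{2H^3L}{n}}+\min\Big\{H,\frac{10H^2L}{n}\Big\}\le6\sqrt{\frac{H^3L}{n}}\le\gamma_n.
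\]
Next apply \eqref{eq:bernstein} to (b) with $c=\mu_n^\adv$ and to (c) with $c=\mu_n^\re$. Using $\eta_i^n\le2H/n$ and $u_i^n\le2/n$, we get
\[
|\zeta_n|\le2\sqrt{\frac{2HLv_n^\adv}{n}}+4\sqrt{\frac{Lv_n^\re}{n}}+\frac{20H^2L}{n}
\le B_n+\frac{\cb H^2\iota}{n}\le\beta_n.
\]
Both displays use $L=10\iota$, $\cb\ge200$ and the lower bound in Lemma~\ref{lem:rates}.

By the induction hypothesis, $V_i^\LCB\le V^\star\le V_i$ for $i\le n$. Since $d_n\ge0$, the identities \eqref{eq:exp} now give $Q_n^\LCB\le Q^\star\le\min\{Q_n^\UCB,Q_n^\rR\}$. The updates of $Q_h$, $V_h$ and $V_h^\LCB$ therefore preserve the hypothesis. This completes the induction, and $|\zeta_n|\le\beta_n$ has been shown for every visit along the way.\qed

\subsection{Proof of Lemma~\ref{lem:reference}}

All terms vanish for $h=H+1$. Fix $2\le h\le H$ and a state $s$, at which all functions below are evaluated. The lower bounds follow from $V_h^{\rR,k}\ge V_h^k\ge V_h^\star$.

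Let $\tau$ be the first $k$ with $W_h^k\le1$, or $\infty$ if there is none. Since $W_h^1=H>1$ and the width is non-increasing, the reference rule says exactly that $V_h^{\rR,k}=V_h^{\min\{k,\tau\}}$.
\begin{itemize}
\item If $k<\tau$, then $V_h^{\rR,k}=V_h^k$, and $V_h^{\rR,k}-V_h^{\rR,k'}\le V_h^{\rR,k}-V_h^\star\le W_h^k=U_h^k$.
\item If $k\ge\tau$, then $V_h^{\rR,k}=V_h^{\rR,k'}=V_h^\tau$, and $V_h^{\rR,k}-V_h^k\le V_h^{\rR,k}-V_h^\star\le W_h^\tau\le1$.
\end{itemize}
All three upper bounds hold in both cases.\qed

\subsection{Proof of Lemma~\ref{lem:width}}

Suppose that episode $k$ contains visit number $n+1$ to $x=x_h^k$, with $n\ge1$. The action is greedy, so $V_h^k(s_h^k)=Q_h^k(s_h^k,a_h^k)\le Q_n^\UCB$. Also $V_h^{\LCB,k}(s_h^k)\ge Q_n^\LCB$. Subtracting \eqref{eq:exp-L} from \eqref{eq:exp-U} gives
\[
W_h^k(s_h^k)\le\sum_{i=1}^n\eta_i^nW_{h+1}^{k^i}(s_{h+1}^{k^i})+\frac{\kappa}{\sqrt n},
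\qquad\kappa\coloneqq4\cb\sqrt{H^3\iota}.
\]
Let $\theta\coloneqq1/(2H)$ and $\phi_h^k\coloneqq\big(W_h^k(s_h^k)-(H+1-h)\theta\big)_+$. Because the weights sum to one,
\[
\phi_h^k\le\sum_{i=1}^n\eta_i^n\phi_{h+1}^{k^i}+\Big(\frac{\kappa}{\sqrt n}-\theta\Big)_+.
\]
The last term is summable:
\[
\sum_{n\ge1}\Big(\frac{\kappa}{\sqrt n}-\theta\Big)_+\le\int_0^{\kappa^2/\theta^2}\Big(\frac{\kappa}{\sqrt t}-\theta\Big)\,\mathrm dt=\frac{\kappa^2}{\theta}=32\cb^2H^4\iota.
\]
At a first visit, $\phi_h^k\le H$. Summing over the visits to each triple and using \eqref{eq:sum}, we get
\[
\sum_k\phi_h^k\le\Big(1+\frac1H\Big)\sum_k\phi_{h+1}^k+SA\big(H+32\cb^2H^4\iota\big).
\]
Since $\phi_{H+1}^k=0$, it follows that $\sum_k\phi_h^k\lesssim H^5SA\iota$ for every $h$. Finally, $(H+1-h)\theta\le1/2$ implies $U_h^k(s_h^k)\le2\phi_h^k$. Summing over $h$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:errors}}\label{app:errors}

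\paragraph{Step 1: a single triple.}
Fix $x$ and put $G_x\coloneqq\sum_{i=1}^{N_x}\big(U_i(y_i)+PU_i\big)$. Lemma~\ref{lem:reference} gives $|V_i-R_i|\le1$, $(R_i-V^\star)^2\le1+HU_i$, and $R_i-R_j\le U_i$ for $i\le j$. Hence $v_n^\adv\le1$ and, by Lemma~\ref{lem:rates}, $d_n\le2G_x/n$. Since the mean minimizes the sum of squared deviations,
\begin{align*}
nv_n^\re\le\sum_{i=1}^n\big(R_i(y_i)-PV^\star\big)^2
&\le2\sum_{i=1}^n\big(V^\star(y_i)-PV^\star\big)^2+2n+2HG_x\\
&\lesssim n(\Var_x+1)+H^2\iota+HG_x,
\end{align*}
where the last step is \eqref{eq:mult} for sequence (d) with $\epsilon=1/2$. Insert these bounds into $B_n$ and use $\sqrt{H\iota G_x}\le H\iota+G_x$ to get
\[
2\beta_n+d_n\lesssim\sqrt{\frac{(\Var_x+H)\iota}{n}}+\frac{H^2\iota}{n^{3/4}}+\frac{G_x}{n}.
\]
Now sum over $n$. The AM--GM inequality gives $H^2\iota N_x^{1/4}\le\sqrt{HN_x\iota}+H^{7/2}\iota^{3/2}$, so
\begin{equation}\label{eq:triple}
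\sum_{n=1}^{N_x}(2\beta_n+d_n)\lesssim\sqrt{N_x(\Var_x+H)\iota}+H^{7/2}\iota^{3/2}+\iota G_x.
\end{equation}

\paragraph{Step 2: the total variance.}
Fix an episode $k$, and let $\E_h$ denote expectation given the history up to $(s_h^k,a_h^k)$. For $h\le H+1$, set
\[
Z_h\coloneqq H-\sum_{t<h}r_t(s_t^k,a_t^k)-V_h^\star(s_h^k)\in[0,H].
\]
Whatever action is played, $\E_hZ_{h+1}=Z_h+V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\ge Z_h\ge0$. Therefore
\[
\Var_{x_h^k}=\E_hZ_{h+1}^2-(\E_hZ_{h+1})^2\le\E_hZ_{h+1}^2-Z_h^2.
\]
The sum over $h$ telescopes in expectation, so each variable in sequence (g) has conditional mean at most $H^2$. By \eqref{eq:mult} with $\epsilon=1/2$,
\begin{equation}\label{eq:variance}
\sum_xN_x\Var_x=\sum_{k,h}\Var_{x_h^k}\le2HT+24H^3L.
\end{equation}

\paragraph{Step 3: summing over triples.}
Apply \eqref{eq:mult} to the sequences (e) with $\epsilon=1$, and then Lemma~\ref{lem:width}:
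\[
\sum_xG_x\le3\sum_{h,k}U_{h+1}^k(s_{h+1}^k)+6H^2L\lesssim H^6SA\iota.
\]
Sum \eqref{eq:triple} over the $HSA$ triples. By Cauchy--Schwarz, \eqref{eq:variance} and $\sum_xN_x=T$,
\[
\sum_{h=1}^H\Err_h\lesssim\sqrt{HSA\iota\,(HT+H^3\iota)}+H^{9/2}SA\iota^{3/2}+H^6SA\iota^2
\lesssim\sqrt{H^2SAT\iota}+H^6SA\iota^2.
\]
This proves the lemma.\qed

\end{document}
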